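# A Short Proof of the Herbrich–Graepel Margin Bound for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

Abstract—**We give a short, self-contained proof of the margin bound of Herbrich and Graepel, which controls the generalisation error of every consistent linear classifier by the logarithm of its inverse normalised margin. The idea is to discretise only the classifiers of large generalisation error, using net points that have large error themselves. If one of these classifiers attains a large margin, some net point is consistent with the sample, and a union bound shows that this is unlikely. A single training example confines the net to a spherical cap, which accounts both for the vanishing complexity term at maximum margin and for the case of more dimensions than examples. The proof needs no PAC-Bayesian theorem, randomised classifier, ghost sample or integration over the sphere. It gives the original complexity term together with a smaller confidence term.**

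Index Terms—**Generalisation Error Bound, Linear Classifiers, Normalised Margin, Packing Number, Union Bound, Version Space**

## I. Introduction

Linear classifiers that separate a training sample by a wide margin tend to generalise well. Shawe-Taylor et al. [1] made this precise with a PAC bound whose complexity term grows, up to logarithmic factors, like the inverse square of the observed margin. Herbrich and Graepel [2], [3] then showed that the dependence on the margin becomes logarithmic if the dimension of feature space is allowed to enter the bound.

Their proof starts from McAllester's PAC-Bayesian theorem [4] for the Gibbs classifier. It passes to the majority vote, identifies a given classifier with the majority vote over a spherical cap, and expresses the area of the cap as an integral. This integral is estimated through five lemmata on central binomial coefficients.

Shorter PAC-Bayesian arguments based on Gaussian distributions were later found by Langford and Shawe-Taylor [5] and developed in [6], [7]. They lead to different, dimension-free bounds that are again essentially quadratic in the inverse margin. The same is true of the recent sharp results for large-margin halfspaces [8] and for the support vector machine [9]. Jin and Wang [10] obtained a dimension-dependent refinement, also by PAC-Bayesian means. We know of no earlier elementary proof of the theorem of [2].

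The contribution of this paper is such a proof. It uses the Cauchy–Schwarz inequality, the union bound and the scaling of Euclidean volume, and it invokes no result from the papers cited. Section II states the theorem. Section III contains the probabilistic step, and Section IV deduces a slightly stronger form of the theorem. Section V discusses the argument and credits its ingredients. The one geometrical lemma is proved in the appendix.

Vectors are set in bold (for example $\mathbf{w}$) and generic random variables in sans serif (for example $\mathsf{X}$). We write $\mathbf{P}$ for probability and $|N|$ for the size of a set $N$.

## II. The PAC-Bayesian Margin Bound

Let $\boldsymbol{\phi}:\mathcal{X}\to\mathcal{K}=\ell_2^n$ be a measurable feature map, where $n=\infty$ is allowed, and let $\mathcal{W}$ be the unit sphere of $\mathcal{K}$. The training sample $\boldsymbol{z}=((x_1,y_1),\ldots,(x_m,y_m))$ consists of $m\ge 1$ independent draws from a distribution $\mathbf{P}_{\mathsf{Z}}$ on $\mathcal{X}\times\{-1,+1\}$. The *generalisation error* of $\mathbf{w}\in\mathcal{W}$ is

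$$R[\mathbf{w}]:=\mathbf{P}_{\mathsf{Z}}\big(\operatorname{sign}\langle\mathbf{w},\boldsymbol{\phi}(\mathsf{X})\rangle\neq\mathsf{Y}\big),$$

with any fixed convention for $\operatorname{sign}(0)$. Its *normalised margin* is

$$\Gamma_{\boldsymbol{z}}(\mathbf{w}):=\min_{1\le i\le m}\langle\mathbf{w},\mathbf{u}_i\rangle,\qquad \mathbf{u}_i:=\frac{y_i\,\boldsymbol{\phi}(x_i)}{\|\boldsymbol{\phi}(x_i)\|},$$

where $\mathbf{u}_i:=\mathbf{0}$ if $\boldsymbol{\phi}(x_i)=\mathbf{0}$. If $\langle\mathbf{w},\mathbf{u}_i\rangle>0$, then $\mathbf{w}$ classifies the $i$th example correctly. In particular, a classifier of positive margin is consistent with the sample.

Put $d:=\min(m,n)+1$ and define the complexity term

$$\Lambda(\gamma):=2d\,\ln\left(\frac{1}{1-\sqrt{1-\gamma^2}}\right).$$

This function is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. In this notation the result to be proved, [2, Theorem 6], reads as follows.

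**Theorem 1** (Herbrich and Graepel). *Let $\mathbf{P}_{\mathsf{Z}}$ be arbitrary and let $\delta\in(0,1]$. With probability at least $1-\delta$, every $\mathbf{w}\in\mathcal{W}$ with $\Gamma_{\boldsymbol{z}}(\mathbf{w})>0$ satisfies*

$$R[\mathbf{w}]\le\frac{1}{m}\left(\Lambda(\Gamma_{\boldsymbol{z}}(\mathbf{w}))+2\ln\left(\frac{(me)^2}{\delta}\right)\right).\tag{1}$$

## III. Packing Analysis

We first fix a margin level $\gamma$ and an error level $\varepsilon$. Every classifier of margin greater than $\gamma$ lies in a cap around $\mathbf{u}_1$, so only this cap has to be discretised.

**Definition 2.** Let $\gamma\in(0,1)$. A set is *$\gamma$-separated* if its distinct points are at distance at least $\gamma$ from one another. The *packing number* $M(\gamma)$ is the supremum of the sizes of $\gamma$-separated subsets of the caps

$$\{\mathbf{w}\in\mathcal{W}\mid\langle\mathbf{w},\mathbf{u}\rangle>\gamma\},\qquad\|\mathbf{u}\|\le 1.$$

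**Lemma 3.** *If $M(\gamma)<\infty$, then for every $\varepsilon>0$*

$$\mathbf{P}\big(\exists\,\mathbf{w}\in\mathcal{W}:\ \Gamma_{\boldsymbol{z}}(\mathbf{w})>\gamma\ \text{ and }\ R[\mathbf{w}]>\varepsilon\big)\le M(\gamma)\,e^{1-m\varepsilon}.\tag{2}$$

*Proof:* Fix $\mathbf{u}_1$ and let $N$ be a maximal $\gamma$-separated subset of

$$B:=\{\mathbf{w}\in\mathcal{W}\mid\langle\mathbf{w},\mathbf{u}_1\rangle>\gamma\ \text{ and }\ R[\mathbf{w}]>\varepsilon\}.$$

Then $|N|\le M(\gamma)$, and $N$ does not depend on $\mathbf{u}_2,\ldots,\mathbf{u}_m$.

Any $\mathbf{w}$ as in (2) belongs to $B$. By maximality, some $\mathbf{v}\in N$ has $\|\mathbf{v}-\mathbf{w}\|<\gamma$, and hence

$$\langle\mathbf{v},\mathbf{u}_i\rangle\ge\langle\mathbf{w},\mathbf{u}_i\rangle-\|\mathbf{v}-\mathbf{w}\|>0\qquad\text{for all } i.$$

Thus $\mathbf{v}$ classifies every example correctly. But a fixed $\mathbf{v}\in N$ has $\varepsilon<R[\mathbf{v}]\le1$, so it classifies examples $2,\ldots,m$ correctly with probability

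$$(1-R[\mathbf{v}])^{m-1}\le e^{-(m-1)R[\mathbf{v}]}\le e^{1-m\varepsilon}.$$

Summing over $\mathbf{v}\in N$ and averaging over $\mathbf{u}_1$ gives (2). ∎

The event in (2) is a union of open sets of tuples $(\mathbf{u}_1,\ldots,\mathbf{u}_m)$ and is therefore measurable. The proof bounds each of its sections separately, so Fubini's theorem applies without a measurable choice of $N$.

## IV. A Packing Margin Bound

The only geometrical fact we need is Lemma 5 in the appendix, which shows that $M(\gamma)\le e^{\Lambda(\gamma)}$ whenever $\Lambda(\gamma)\le m$. Applying Lemma 3 at $m$ margin levels then gives the main result.

**Theorem 4.** *Let $\mathbf{P}_{\mathsf{Z}}$ be arbitrary and let $\delta\in(0,1]$. With probability at least $1-\delta$, every $\mathbf{w}\in\mathcal{W}$ with $\Gamma_{\boldsymbol{z}}(\mathbf{w})>0$ satisfies*

$$R[\mathbf{w}]\le\frac{1}{m}\left(\Lambda(\Gamma_{\boldsymbol{z}}(\mathbf{w}))+\ln\left(\frac{m}{\delta}\right)+2\right).\tag{3}$$

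*In particular, Theorem 1 holds.*

*Proof:* For $k=1,\ldots,m$ define $\gamma_k$ and $\varepsilon_k$ by

$$\Lambda(\gamma_k)=k,\qquad m\varepsilon_k=k+1+\ln(m/\delta).$$

By Lemmata 3 and 5, the event in (2) for the pair $(\gamma_k,\varepsilon_k)$ has probability at most $e^{k}e^{1-m\varepsilon_k}=\delta/m$. So with probability at least $1-\delta$ none of these $m$ events occurs.

Suppose that none occurs. Given $\mathbf{w}$ with $\Gamma:=\Gamma_{\boldsymbol{z}}(\mathbf{w})>0$, put $k:=\lfloor\Lambda(\Gamma)\rfloor+1$. If $k>m$, the right-hand side of (3) exceeds one and there is nothing to prove. Otherwise $\Lambda(\Gamma)<k$ gives $\Gamma>\gamma_k$, and therefore $R[\mathbf{w}]\le\varepsilon_k$. Since $k\le\Lambda(\Gamma)+1$, this proves (3).

Finally, (3) implies (1) because $\ln(m/\delta)+2\le\ln((me)^2/\delta)$. ∎

Two sharper statements follow without further work. First, the proof uses only that $\Lambda$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$ with $M(\gamma_k)\le e^k$. For finite $n$, inequality (4) below therefore lets us replace $\Lambda(\gamma)$ in Theorem 4 by

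$$n\ln\left(1+\frac{2\sqrt{1-\gamma^2}}{\gamma}\right).$$

As $\gamma\to0$ this behaves like $n\ln(1/\gamma)$, whereas for $n\le m$ the original term behaves like $4(n+1)\ln(1/\gamma)$.

Second, the caps for $\gamma=0.9$ have diameter at most $2\sqrt{0.19}<0.9$, by the first step in the proof of Lemma 5. Hence $M(0.9)=1$ in every dimension. By Lemma 3, with probability at least $1-\delta$, all classifiers with $\Gamma_{\boldsymbol{z}}(\mathbf{w})>0.9$ satisfy $R[\mathbf{w}]\le\ln(e/\delta)/m$. For $n\ge m$ this covers every margin at which (1) is non-trivial.

## V. Discussion and Conclusion

Two choices keep the proof short. The first is to take the net inside the set of classifiers of large error. Nearby weight vectors can have very different generalisation errors, and margin proofs usually deal with this through a margin loss, a ghost sample or a majority vote. Here the errors of $\mathbf{v}$ and $\mathbf{w}$ are never compared, since both exceed $\varepsilon$ by construction. The net depends on the unknown distribution, which is harmless because only its size enters the bound.

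The second choice is to condition on one example. The resulting cap shrinks to a point as $\gamma\to1$, so the complexity term vanishes. When $n>m$, the cap holds at most one net point throughout the non-trivial range. In [2] this case is treated by marginalising the prior onto the span of the sample, a step that sees $\mathbf{w}$ only through its projection onto that span. The present argument takes no projection and applies equally to weight vectors outside the span.

The individual ingredients are known, and only their combination into a proof of Theorem 1 is claimed here. That the normalised margin guarantees a ball of consistent classifiers around $\mathbf{w}$ is central to [2], and we use a cruder one-line version of it. The union bound over finitely many hypotheses of large error is the Occam argument of Blumer et al. [11]. Covering the set of alternatives to be excluded goes back to Le Cam [12] and Birgé [13]. Distribution-dependent nets appear in Benedek and Itai [14], and Kontorovich and Larsen [15] choose a reference classifier inside a band of error values when studying halfspaces in the plane. Letting some examples determine the hypotheses and testing on the rest is the sample compression idea of Littlestone and Warmuth [16]. Stratification by the observed margin is used in [1], and the volume estimate below is the standard one from the theory of metric entropy [17].

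## Appendix

### Separated Points in a Cap

**Lemma 5.** *Let $\gamma\in(0,1)$ and $c:=\sqrt{1-\gamma^2}$. For finite $n$,*

$$M(\gamma)\le\left(1+\frac{2c}{\gamma}\right)^n.\tag{4}$$

*For every $n$, if $\Lambda(\gamma)\le m$ then $M(\gamma)\le(1-c)^{-2d}=e^{\Lambda(\gamma)}$.*

*Proof:* If $\|\mathbf{w}\|=1$, $\|\mathbf{u}\|\le1$ and $\langle\mathbf{w},\mathbf{u}\rangle>\gamma$, then

$$\|\mathbf{w}-\gamma\mathbf{u}\|^2\le1-2\gamma^2+\gamma^2=c^2.$$

So each cap lies in a ball of radius $c$. The open balls of radius $\gamma/2$ around $\gamma$-separated points of the cap are disjoint and lie in a ball of radius $c+\gamma/2$. Comparing volumes gives (4).

Suppose $n\le m$, so that $d=n+1$. From $\gamma^2=(1-c)(1+c)$ we have $\gamma\ge1-c$, and thus

$$1+\frac{2c}{\gamma}\le\frac{1+c}{1-c}\le\frac{1}{(1-c)^2}.$$

Now (4) gives $M(\gamma)\le(1-c)^{-2n}\le(1-c)^{-2d}$.

Suppose $n>m$, so that $d=m+1$. Then $\Lambda(\gamma)\le m$ gives $(1-c)^{-2}<e<25/9$. Hence $c<2/5$ and $\gamma>4/5>2c$. A ball of radius $c$ cannot contain two points at distance at least $\gamma$, so $M(\gamma)\le1\le e^{\Lambda(\gamma)}$. ∎

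## References

[1] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony, "Structural risk minimization over data-dependent hierarchies," *IEEE Transactions on Information Theory*, vol. 44, no. 5, pp. 1926–1940, 1998.

[2] R. Herbrich and T. Graepel, "A PAC-Bayesian margin bound for linear classifiers," *IEEE Transactions on Information Theory*, vol. 48, no. 12, pp. 3140–3150, 2002.

[3] R. Herbrich and T. Graepel, "A PAC-Bayesian margin bound for linear classifiers: Why SVMs work," in *Advances in Neural Information Processing Systems 13*, pp. 224–230, 2001.

[4] D. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, pp. 355–363, 1999.

[5] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Advances in Neural Information Processing Systems 15*, 2003.

[6] D. McAllester, "Simplified PAC-Bayesian margin bounds," in *Proceedings of COLT*, 2003.

[7] F. Biggs and B. Guedj, "On margins and derandomisation in PAC-Bayes," in *Proceedings of AISTATS*, 2022. arXiv:2107.03955.

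[8] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," arXiv:2502.13692, 2025.

[9] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845, 2026.

[10] C. Jin and L. Wang, "Dimensionality dependent PAC-Bayes margin bound," in *Advances in Neural Information Processing Systems 25*, 2012.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Occam's razor," *Information Processing Letters*, vol. 24, pp. 377–380, 1987.

[12] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, vol. 1, pp. 38–53, 1973.

[13] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 65, pp. 181–237, 1983.

[14] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoretical Computer Science*, vol. 86, pp. 377–389, 1991.

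[15] A. Kontorovich and K. G. Larsen, "A fine-grained understanding of uniform convergence for halfspaces," arXiv:2605.06004, 2026.

[16] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," tech. rep., University of California, Santa Cruz, 1986.

[17] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, no. 2, pp. 3–86, 1959.
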